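\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\def\CA{{\mathcal A}}
\def\CB{{\mathcal B}}
\def\CC{{\mathcal C}}
\def\CG{{\mathcal G}}
\def\CH{{\mathcal H}}
\def\CK{{\mathcal K}}
\def\CP{{\mathcal P}}
\def\CV{{\mathcal V}}
\def\OPT{\mathrm{OPT}}
\def\eps{\varepsilon}

\begin{document}

\title{Twice the Bandwidth Makes Optimal Routing Tractable for Federated Learning over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) over a satellite constellation, models travel between a server and its clients along relay links that change with time. Zhao, Yuan, Deng, Cao, and Dong recently classified the resulting routing problems and found ten of them NP-hard. This paper asks how much extra link capacity removes the hardness. Our main result is a deterministic polynomial-time algorithm for splittable routing from one server that uses at most twice the capacity of each link and has cost no larger than the optimum at the original capacities. The network, the number and sizes of the models, and each client's nondecreasing delay cost are arbitrary. More generally, capacity factor $1+\eps$ gives cost ratio $1/\eps$ for $0<\eps\le1$. The proof combines an exchange inequality for schedules with a rounding rule that loses nothing in cost. The theorem also covers joint client selection and choice of training time, and preemptive scheduling under polymatroid constraints. Unless P${}={}$NP, the factor 2 cannot be lowered when models are split into indivisible packets, and it cannot go below $e/(e-1)$ when they are arbitrarily divisible. Together with simpler results for unsplittable flow and multicast, this shows that 2 is the exact tractability threshold of all ten hard variants, for packetized traffic with a common server and disjoint client sets.
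\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated learning (FL) trains a model on data that stay with their owners~\cite{McMahan}. Each round has a \emph{downloading} phase, in which a server sends out the current model, and an \emph{uploading} phase, in which clients return their updates. If the network cannot carry all updates before the deadline, the server performs client selection (CS). When the clients are satellites, both phases use multi-hop links whose availability is predictable but changes over time. A time-varying graph (TVG) describes such a network.

Zhao, Yuan, Deng, Cao, and Dong~\cite{Zhao} determined the complexity of optimal FL routing over TVGs. Ten of their problem variants are NP-hard. Two of these involve only one model: minimizing the weighted sum of arrival times, and selecting clients of maximum utility, both with splittable flow. Their unsplittable counterparts are polynomial. The difficulty is that a model may be spread over many thin links and many time slots, yet has no value until its last piece arrives. The classification gives no performance guarantee for the hard variants. A constellation designer, however, can provision more capacity or compress the models, and so needs to know what the hardness costs in these terms.

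\emph{\textbf{Question:} How much extra link capacity does a polynomial-time algorithm need in order to do as well as optimal routing?}

Comparisons of this kind are known as resource augmentation~\cite{KP,PSTW}. Table~\ref{tab:comp} lists the closest guarantees. The standard method solves a time-indexed linear program (LP) and finishes each transfer when the LP has finished a fixed fraction of it (cf.~\cite{HSSW}). With capacity factor $1+\eps$ this gives cost ratio $1+1/\eps$, which exceeds one for every $\eps$. Arbitrary delay costs have been studied extensively on one machine~\cite{BP,ARW}. In that setting H\"ohn, Mestre, and Wiese~\cite{HMW} attain the optimal cost at speed $1+\eps$ when all jobs are released together, and Bansal et al.~\cite{BCK} attain the optimal nonpreemptive throughput at constant speed. For polymatroid constraints, which include single-source flows, J\"ager, Lindermayr, and Zondervan~\cite{JLZ} obtain ratio $O(1/\eps)$ for weighted flow time at speed $2+\eps$, even online.

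In networks, Skutella's cost-preserving rounding~\cite{Skutella} gives factor 3 if every link can hold the largest model. This assumption excludes the thin links that make splitting useful. All-or-nothing multicommodity flow without the assumption has been approximated with a capacity factor that grows with the network~\cite{ANF}. Closest to our setting is the analysis by Cevallos and Stewart~\cite{CS} of the maximin support election rule~\cite{SF}. In our terms, it gives factor 2 for unweighted selection of equal-size clients in a bipartite network. There each client is either served or dropped. When clients have many possible completion times, a delayed client still consumes capacity, and what it loses depends on the competition at later times. We know of no earlier result that attains the optimal cost of this problem with a constant capacity factor.

\begin{table}[t]
\centering
\caption{Polynomial-time guarantees. The ratio is measured against the optimum at the original capacities.}
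\label{tab:comp}
\begin{tabular}{p{4.7cm}cc}
\toprule
\textbf{Setting} & \textbf{Capacity} & \textbf{Ratio}\\
\midrule
Any network, standard LP rounding & $1+\eps$ & $1+1/\eps$\\
One machine, one release date \cite{HMW} & $1+\eps$ & $1$\\
Every link holds every model \cite{Skutella} & $3$ & $1$\\
Unweighted bipartite selection \cite{CS} & $2$ & $1$\\
\midrule
Any network, sizes, and delay costs & $2$ & $1$\\
(Theorem~\ref{theo:main}, $0<\eps\le 1$) & $1+\eps$ & $1/\eps$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item For global model distribution with splittable flow, we prove that doubling the capacities suffices to match the optimum in polynomial time (Theorem~\ref{theo:main}). This is the main result. It allows
\begin{itemize}
\item any TVG and any capacities,
\item any number of models of any sizes,
\item any nondecreasing delay cost for each client.
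\end{itemize}
\item For model collection, the same theorem optimizes jointly which clients upload and how long each trains beforehand (Theorem~\ref{theo:cs}). With factor 3, it handles a whole round in which multicast downloading and splittable uploading share the links.
\item We prove lower bounds for all ten hard variants. They equal 2 for unsplittable flow, for multicast, and for splittable flow made of packets. For arbitrarily divisible flow the bound is $e/(e-1)\approx1.58$, and we leave the remaining gap open.
\end{itemize}

The main proof has two new ingredients. The first compares any schedule at doubled capacity with any schedule at the original capacity. Measured by size, the clients that cannot catch up with the second schedule never outweigh those that are ahead of it. The second is a rounding rule that converts this statement about sizes into a statement about arbitrary costs.

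\begin{remark}
We assume a common server, as in the main setting of~\cite{Zhao}. If there are $r$ servers and each client uses one of them, Theorem~\ref{theo:main} can be applied to each server separately, giving factor $2r$. $\Box$
\end{remark}

\section{Preliminaries}
\label{sec:preliminary}

\subsection{Time-Varying Graphs and Routing Options}

We use the model of~\cite{Zhao}. Time consists of snapshots $\CK=\{1,\dots,K\}$. The TVG is a directed graph $\CG=(\CV,\CA)$ with a node $i\S k$ for each satellite $i$ and snapshot $k$. An arc $a$ within a snapshot can carry $p_a$ units of data. The two directions of a link have separate capacities, and arcs not listed in a construction have capacity zero. Caching is unrestricted, so the arcs $(i\S k,i\S(k+1))$ have infinite capacity. The server is $s$ and the client set is $\CC$. With two models, their client sets are $\CC_1$ and $\CC_2$. All finite numerical data are nonnegative integers written in binary, and model sizes are positive.

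With unsplittable flow (UF), each copy of a model follows one path. With splittable flow (SF), it may be divided among paths in arbitrary fractions. We speak of \emph{packetized} SF if the unit of data is one packet and every path must carry a whole number of packets. With multicast, a model is sent along an arborescence and loads each of its arcs once.

\subsection{Objective Functions}

In downloading, let $k_c$ be the snapshot in which client $c$ has received all its models. The weighted-sum (WS) objective is $\sum_c w_ck_c$, and the min-max (MM) objective is $\max_c k_c$. In uploading, client $c$ may start in snapshot $\kappa_c$, and its update must reach $s\S K$. With CS, we maximize the sum of the utilities $u_c$ of the updates delivered in full. Without CS (NCS), all updates must be delivered.

We keep the names of~\cite{Zhao}. For example, 1-SF-WS is downloading of one model with splittable flow and the WS objective, and mul-2-MM is multicast of two models with the MM objective.

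\subsection{Tractability with Extra Capacity}

For $\alpha\ge1$, call a problem \emph{$\alpha$-tractable} if some polynomial-time algorithm does the following on every feasible instance. It returns a routing that loads each arc $a$ by at most $\alpha p_a$ and whose objective value is at least as good as the optimum under capacities $p$. The \emph{threshold} of the problem is the infimum of such $\alpha$. All lower bounds on thresholds assume P${}\neq{}$NP.

Our algorithm uses the following form of the ellipsoid method~\cite[Theorem~6.4.1]{GLS}. Suppose that a polyhedron is defined by rational inequalities, each of polynomial encoding length, and is given by a strong separation oracle. Then, with polynomial time and polynomially many oracle calls, one can find a point in it or conclude that it is empty. Our reductions use 3SAT and two gap problems.

\textbf{[Coverage Problem]} We are given an integer $r$ and $n$ subsets, each of size $q$, of a set $\Omega$ with $|\Omega|=rq$. For every $\delta>0$, it is NP-hard to distinguish instances in which $r$ of the subsets partition $\Omega$ from instances in which any $r$ of them cover at most $(1-1/e+\delta)|\Omega|$ elements. This is what the construction of Feige~\cite[Section~5]{Feige} shows.

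\textbf{[Label Cover Problem]} We are given a simple bipartite graph, a set of left labels, a set of right labels, and a map $\pi_{ij}$ from left to right labels for each edge $ij$. A labeling satisfies edge $ij$ if $\pi_{ij}$ maps the label of the left vertex $i$ to the label of the right vertex $j$. It is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a third can~\cite{ALMSS,Raz}.

\section{Global Model Distribution: Unicast}
\label{sec:unicast}

Table~\ref{tab:down} summarizes the results for downloading. We treat all SF variants through one formulation, which is also used for uploading in Section~\ref{sec:uploading}.

\begin{table}[t]
\centering
\caption{Bounds on the threshold for the NP-hard variants of global model distribution.}
\label{tab:down}
\begin{tabular}{lcc}
\toprule
\textbf{Variant} & \textbf{Lower} & \textbf{Upper}\\
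\midrule
1-SF-WS, 2-SF-WS & $e/(e-1)$ & $2$\\
1-SF-WS, 2-SF-WS, packetized & $2$ & $2$\\
2-UF-MM & $2$ & $2$\\
2-UF-WS, disjoint client sets & $2$ & $2$\\
2-UF-WS, overlapping client sets & $2$ & $3$\\
Mul-2-WS, mul-2-MM & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{[Delivery Problem]} We are given a directed graph with a source node and with integer or infinite capacities. Each client $c\in\CC$ has a size $q_c$ and a chain of nodes $v_{c,1},\dots,v_{c,K}$ other than the source, with an infinite-capacity arc from $v_{c,k}$ to $v_{c,k+1}$ for each $k<K$. It also has a nondecreasing cost function $g_c:\CK\to\mathbb Z_{\ge0}$. A \emph{schedule} is a vector $z\in\CK^{\CC}$, and its cost is $g(z)=\sum_c g_c(z_c)$. The schedule is \emph{$\alpha$-feasible} if some flow from the source, within capacities $\alpha p$, delivers $q_c$ units to $v_{c,z_c}$ for all $c$ simultaneously. The minimum cost of a 1-feasible schedule is denoted by $\OPT$.

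Delaying a client preserves feasibility. We therefore assume that $(K,\dots,K)$ is 1-feasible, since otherwise no schedule is.

For a node set $X$ not containing the source, let $p(X)$ be the total capacity of the arcs entering $X$. Call $X$ a \emph{cut} if $p(X)$ is finite. The demand of schedule $z$ inside $X$ is
\[
d_z(X)=\sum_{c:\,v_{c,z_c}\in X}q_c .
\]
We need three standard facts, the last of which is the max-flow min-cut theorem.
\begin{itemize}
\item[(F1)] Cuts are closed under union and intersection, $p(\emptyset)=0$, and $p(X\cup Y)+p(X\cap Y)\le p(X)+p(Y)$.
\item[(F2)] A cut containing $v_{c,k}$ contains $v_{c,j}$ for all $j<k$.
\item[(F3)] A schedule $z$ is $\alpha$-feasible if and only if $d_z(X)\le\alpha p(X)$ for every cut $X$. This can be tested in polynomial time.
\end{itemize}

\subsection{Tractable Problem Variants}

\begin{theorem}
\label{theo:main}
For every rational $\eps\in(0,1]$, a deterministic polynomial-time algorithm finds a $(1+\eps)$-feasible schedule of cost at most $\OPT/\eps$. In particular, it finds a 2-feasible schedule of cost at most $\OPT$.
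\end{theorem}

\begin{remark}
No rounding of the usual time-indexed LP, which charges each fraction of a model at its own arrival time, can preserve the LP cost with a constant factor $\alpha$. Take $n$ unit-size clients with $g_c(k)=k$ and ample capacity in snapshot 2. In snapshot 1, give them one shared link of capacity 1 and private links of capacity $1/(2\alpha)$ each. The LP value is at most $2n-n/(2\alpha)$. With capacities $\alpha p$, at most $2\alpha$ clients finish in snapshot 1, so the cost is larger once $n>4\alpha^2$. $\Box$
\end{remark}

We prove Theorem~\ref{theo:main} through three lemmas. Fix $\alpha=1+\eps$. For an $\alpha$-feasible schedule $z$, let $b_c(z)$ be the smallest $k$ such that $z$ stays $\alpha$-feasible when $z_c$ alone is changed to $k$. This number is computable in polynomial time, and $b_c(z)\le z_c$. Since delaying preserves feasibility, $\alpha$-feasible schedules $z'$ and $z$ satisfy
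\begin{equation}
\label{eq:mono}
z'\le z\quad\Longrightarrow\quad b_c(z')\ge b_c(z)\ \text{ for all }c.
\end{equation}
For a set $\mathcal S$ of clients, write $q(\mathcal S)=\sum_{c\in\mathcal S}q_c$.

\begin{lemma}
\label{lem:exchange}
Let $z$ be $\alpha$-feasible and let $o$ be 1-feasible. Define the blocked clients and the clients that are ahead by
\[
\CB=\{c: o_c<b_c(z)\},\qquad \CH=\{c: z_c<o_c\}.
\]
Then $\eps\,q(\CB)\le q(\CH)$.
\end{lemma}
\begin{proof}
Let $\sigma(X)=\alpha p(X)-d_z(X)$ be the slack of cut $X$. By (F1) and (F3), $\sigma$ is submodular and nonnegative, and $\sigma(\emptyset)=0$.

Every $c\in\CB$ has $o_c<z_c$. Say that a cut \emph{separates} $c$ if it contains $v_{c,o_c}$ but not $v_{c,z_c}$. Changing $z_c$ to $o_c$ violates some cut, and that cut must separate $c$ and have slack less than $q_c$. Among the cuts separating $c$, let $X_c$ have minimum slack and, subject to that, as many nodes as possible. Then $\sigma(X_c)<q_c$.

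For $\CP\subseteq\CB$, put $Y_{\CP}=\bigcup_{c\in\CP}X_c$. Call $\CP$ \emph{compatible} if $v_{c,z_c}\notin Y_{\CP}$ for all $c\in\CP$. The empty set is compatible. Choose a compatible $\CP$ for which $Y=Y_{\CP}$ has as many nodes as possible. We claim that
\begin{equation}
\label{eq:cover}
v_{c,o_c}\in Y\quad\text{for all }c\in\CB .
\end{equation}

Suppose that this fails for $c$. By (F2), also $v_{c,z_c}\notin Y$. Let
\[
\CP'=\{h\in\CP: v_{h,z_h}\in X_c\},
\]
and take any $h\in\CP'$. By (F2), $X_c$ contains $v_{h,o_h}$, so $X_c\cap X_h$ separates $h$. Hence $\sigma(X_c\cap X_h)\ge\sigma(X_h)$, and submodularity gives
\[
\sigma(X_c\cup X_h)\le\sigma(X_c).
\]
The cut $X_c\cup X_h$ separates $c$, because $X_h\subseteq Y$ and $v_{c,z_c}\notin Y$. The choice of $X_c$ now implies $X_h\subseteq X_c$.

It follows that the cuts of the family $(\CP\setminus\CP')\cup\{c\}$ have union $Y\cup X_c$. This family is compatible: for each member $h$, including $c$, the node $v_{h,z_h}$ is in neither $Y$ nor $X_c$. Its union is strictly larger than $Y$, a contradiction. This proves~\eqref{eq:cover}.

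Since $\sigma$ is submodular and nonnegative,
\begin{equation}
\label{eq:upper}
\sigma(Y)\le\sum_{c\in\CP}\sigma(X_c)\le q(\CP).
\end{equation}
Since $o$ is 1-feasible, $p(Y)\ge d_o(Y)$. Writing $[\cdot]$ for an indicator, we obtain
\begin{equation}
\label{eq:lower}
\sigma(Y)\ge\sum_{c\in\CC}q_c\bigl(\alpha\,[v_{c,o_c}\in Y]-[v_{c,z_c}\in Y]\bigr).
\end{equation}
The coefficient of $q_c$ in~\eqref{eq:lower} equals $\alpha$ for $c\in\CP$. It is at least $\alpha-1$ for $c\in\CB\setminus\CP$ by~\eqref{eq:cover}, and at least $-1$ for $c\in\CH$. Every other client has $o_c\le z_c$, so its coefficient is nonnegative by (F2). Together with~\eqref{eq:upper}, this gives
\[
q(\CP)\ge\alpha\, q(\CP)+(\alpha-1)\,q(\CB\setminus\CP)-q(\CH),
\]
which rearranges to $\eps\,q(\CB)\le q(\CH)$.
\end{proof}

Lemma~\ref{lem:exchange} yields linear constraints on the unknown optimum. A \emph{fractional schedule} $y$ assigns to each client a probability distribution $(y_{c,k})_{k\in\CK}$. Its cost is $g(y)=\sum_{c,k}g_c(k)y_{c,k}$. Write $y_c(J)$ for the mass of $J\subseteq\CK$, and $y_c({<}k)$ and $y_c({>}k)$ for the masses before and after $k$. For each $\alpha$-feasible $z$, consider the inequality
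\begin{equation}
\label{eq:valid}
\eps\sum_{c\in\CC}q_c\,y_c({<}\,b_c(z))\le\sum_{c\in\CC}q_c\,y_c({>}\,z_c).
\end{equation}
By Lemma~\ref{lem:exchange}, all these inequalities hold when $y$ is the indicator vector of a 1-feasible schedule.

To round $y$, we maintain for each client a window of candidate completion times and repeatedly discard its early or its late part. The order of these decisions is governed by a score. Fix a client $c$ and a distribution $x_c$ on $\CK$. For a nonempty subset $J$ of its support, let
\[
\bar g_c(J)=\frac{1}{x_c(J)}\sum_{k\in J}g_c(k)x_{c,k}.
\]
A \emph{split} of a subset $W$ of the support is a partition $(E,L)$ of $W$ into nonempty sets with $\max E<\min L$. Its \emph{score} is
\begin{equation}
\label{eq:score}
\theta_c(E,L)=\frac{\bar g_c(L)-\bar g_c(E)}{q_c\,x_c(W)} .
\end{equation}
Scores are nonnegative because $g_c$ is nondecreasing. The definition was suggested by the temperature of a combinatorial game~\cite{Conway}, although no result of that theory is needed. The next lemma shows that scores do not rise after a best split.

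\begin{lemma}
\label{lem:split}
Let $(E,L)$ be a split of $W$ of maximum score. Then no split of $E$ or of $L$ has a larger score.
\end{lemma}
\begin{proof}
A split of $E$ or $L$, together with $(E,L)$, divides $W$ into three consecutive parts $J_1,J_2,J_3$. Let $m_i=x_c(J_i)$, $\mu_i=\bar g_c(J_i)/q_c$, and $m=m_1+m_2+m_3$. Put
\[
\beta=\theta_c(J_1,J_2)=\frac{\mu_2-\mu_1}{m_1+m_2},\quad
\gamma=\theta_c(J_2,J_3)=\frac{\mu_3-\mu_2}{m_2+m_3}.
\]
We have $\bar g_c(J_2\cup J_3)/q_c=\mu_2+m_3\gamma$ and $\bar g_c(J_1\cup J_2)/q_c=\mu_2-m_1\beta$. Therefore
\begin{align*}
\theta_c(J_1,J_2\cup J_3)&=\bigl((m_1+m_2)\beta+m_3\gamma\bigr)/m,\\
\theta_c(J_1\cup J_2,J_3)&=\bigl(m_1\beta+(m_2+m_3)\gamma\bigr)/m .
\end{align*}
Both scores are convex combinations of $\beta$ and $\gamma$, and the second minus the first is $m_2(\gamma-\beta)/m$. If $E=J_1\cup J_2$, maximality gives $\gamma\ge\beta$, and hence $\theta_c(E,L)\ge\beta$. If $L=J_2\cup J_3$, it gives $\beta\ge\gamma$, and hence $\theta_c(E,L)\ge\gamma$.
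\end{proof}

\begin{lemma}
\label{lem:round}
Given a rational fractional schedule $y$, one can find in polynomial time an $\alpha$-feasible schedule $z$ such that either $y$ violates~\eqref{eq:valid} for $z$, or $g(z)\le g(y)/\eps$.
\end{lemma}
\begin{proof}
Define a fractional schedule $x$ by its tails,
\[
x_c({>}k)=\min\{1,\,y_c({>}k)/\eps\},\qquad k=0,\dots,K .
\]
Thus $x_c$ is the latest $\eps$-fraction of $y_c$, rescaled, and $x=y$ when $\eps=1$. From $x_{c,k}\le y_{c,k}/\eps$ we get $g(x)\le g(y)/\eps$. Also $x_c({<}k)\le y_c({<}k)$ for all $k$. If $x_{c,k}>0$, then $x_c({>}k)<1$ and so $x_c({>}k)=y_c({>}k)/\eps$. Consequently, whenever each $z_c$ lies in the support of $x_c$, inequality~\eqref{eq:valid} implies
\begin{equation}
\label{eq:validx}
\sum_{c}q_c\,x_c({<}\,b_c(z))\le\sum_{c}q_c\,x_c({>}\,z_c).
\end{equation}

\begin{algorithm}[t]
\caption{Rounding a fractional schedule}
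\label{alg:round}
\begin{algorithmic}[1]
\STATE $z\leftarrow(K,\dots,K)$; $W_c\leftarrow$ support of $x_c$ for all $c$
\FOR{each client $c$}
\STATE \textbf{if} $b_c(z)>\max W_c$ \textbf{then return} $z$ \label{line:init}
\STATE $z_c\leftarrow\max W_c$
\ENDFOR
\WHILE{some window $W_c$ has two or more elements}
\STATE over all clients $c$ and all splits $(E,L)$ of $W_c$, choose one of maximum score
\IF{$b_c(z)\le\max E$}
\STATE $W_c\leftarrow E$; $z_c\leftarrow\max E$ \hfill(advance)
\ELSE
\STATE $W_c\leftarrow L$ \hfill(refusal)
\ENDIF
\STATE \textbf{if} $y$ violates \eqref{eq:valid} for $z$ \textbf{then return} $z$ \label{line:test}
\ENDWHILE
\STATE \textbf{return} $z$ \label{line:end}
\end{algorithmic}
\end{algorithm}

Run Algorithm~\ref{alg:round}, with scores computed from $x$. The schedule $z$ is always $\alpha$-feasible, and its entries never increase. Each iteration of the while loop shrinks a window, so there are at most $|\CC|(K-1)$ iterations, each taking polynomial time.

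Suppose that the algorithm returns in line~\ref{line:init}, at client $c$. For every client $h$, the distributions $x_h$ and $y_h$ have the same last support point, and $z_h$ is no earlier than that point. So the right side of~\eqref{eq:valid} is zero. The left side is at least $\eps q_c$, and the inequality is violated. It is also violated on a return in line~\ref{line:test}.

It remains to consider a return in line~\ref{line:end}, after $N$ iterations. Throughout the while loop, $W_c$ consists of consecutive support points of $x_c$, and $z_c=\max W_c$. After iteration $t$, define
\begin{gather*}
\Phi_t=\sum_c\bar g_c(W_c),\\
B_t=\sum_c q_c\,x_c({<}\min W_c),\qquad
H_t=\sum_c q_c\,x_c({>}\,z_c).
\end{gather*}
Then $\Phi_0=g(x)$, $\Phi_N=g(z)$, and $B_0=H_0=0$.

A support point before $W_c$ was discarded by a refusal. It was smaller than $b_c(z)$ at that moment, and it remains so by~\eqref{eq:mono}. Since the test in line~\ref{line:test} found no violation,~\eqref{eq:validx} gives
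\begin{equation}
\label{eq:balance}
D_t:=B_t-H_t\le0,\qquad t=1,\dots,N.
\end{equation}

Suppose that iteration $t$ chooses the split $(E,L)$ of the window $W$ of client $c$, with score $\theta_t$. An advance increases $H$ by $q_cx_c(L)$, leaves $B$ unchanged, and changes $\Phi$ by
\[
-\frac{x_c(L)}{x_c(W)}\bigl(\bar g_c(L)-\bar g_c(E)\bigr)=-\theta_t\,q_c\,x_c(L).
\]
A refusal increases $B$ by $q_cx_c(E)$, leaves $H$ unchanged, and changes $\Phi$ by
\[
\frac{x_c(E)}{x_c(W)}\bigl(\bar g_c(L)-\bar g_c(E)\bigr)=\theta_t\,q_c\,x_c(E).
\]
In both cases $\Phi_t-\Phi_{t-1}=\theta_t(D_t-D_{t-1})$, where $D_0=0$.

An iteration changes only one window, so Lemma~\ref{lem:split} gives $\theta_1\ge\dots\ge\theta_N\ge0$. Set $\theta_{N+1}=0$. Summation by parts and~\eqref{eq:balance} yield
\[
g(z)-g(x)=\sum_{t=1}^N(\theta_t-\theta_{t+1})D_t\le0 .
\]
Hence $g(z)\le g(x)\le g(y)/\eps$.
\end{proof}

We do not know how to test all inequalities~\eqref{eq:valid} efficiently. The round-or-cut technique of Carr et al.~\cite{CFLP} makes this unnecessary.

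\begin{proof}[Proof of Theorem~\ref{theo:main}]
For an integer $T$ with $0\le T\le g(K,\dots,K)$, let $Q_T$ be the polytope of fractional schedules $y$ that satisfy $g(y)\le T$ and~\eqref{eq:valid} for all $\alpha$-feasible $z$. Each defining inequality has polynomial encoding length. If $T\ge\OPT$, then $Q_T$ is nonempty by Lemma~\ref{lem:exchange}.

Run the ellipsoid method on $Q_T$ and answer a query $y$ as follows. If $y$ is not a fractional schedule, or if $g(y)>T$, return a constraint that it violates. Otherwise apply Lemma~\ref{lem:round}. If this gives a violated inequality~\eqref{eq:valid}, return it. If not, stop with an $\alpha$-feasible schedule of cost at most $T/\eps$, and call $T$ \emph{successful}.

Every answer given is a correct answer of a separation oracle for $Q_T$, so the run takes polynomial time. If the method outputs a point of $Q_T$, then Lemma~\ref{lem:round} applied to that point also makes $T$ successful. The only other outcome is that $Q_T$ is empty, which implies $T<\OPT$.

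Now bisect, maintaining integers $T^-<T^+$ such that $T^-<\OPT$ and $T^+$ is successful. Initially $T^-=-1$ and $T^+=g(K,\dots,K)$, with schedule $(K,\dots,K)$. When $T^+=T^-+1$, we have $T^+\le\OPT$, and the schedule stored for $T^+$ is as required.
\end{proof}

\begin{corollary}
\label{cor:ws}
1-SF-WS, 2-SF-WS, and their extensions to any number of models are 2-tractable. The same holds for packetized SF.
\end{corollary}
\begin{proof}
Use the source $s\S1$, the chains $v_{c,k}=c\S k$, and the costs $g_c(k)=w_ck$. Let $q_c$ be the total size of the models that $c$ needs. Any routing gives a 1-feasible schedule of the same cost, by caching the pieces that arrive early. Conversely, take the schedule of Theorem~\ref{theo:main} with $\eps=1$, compute a flow for it, and decompose the flow into paths. The server holds all models, so the data sent to each client can be assigned to its paths in any way. The capacities $2p$ and the demands are integral, so the flow and its decomposition can be chosen integral.
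\end{proof}

The proof of Theorem~\ref{theo:main} uses only (F1)--(F3), so it extends beyond networks. Regard the clients as jobs, and suppose that at speed $\alpha$ each set $\mathcal S$ of jobs can receive at most $\alpha f_k(\mathcal S)$ units of processing in slot $k$. Here $f_k$ is an integer-valued polymatroid rank function given by a value oracle. Release dates are modeled by making $f_k$ ignore unreleased jobs.

\begin{corollary}
Theorem~\ref{theo:main} holds for preemptive scheduling over $K$ slots with arbitrary polymatroids $f_1,\dots,f_K$ and nondecreasing completion costs, with speed in place of capacity factor.
\end{corollary}
\begin{proof}
Put $v_{c,k}=(c,k)$. Let the cuts be the subsets of $\CC\times\CK$ satisfying (F2), and let $p(X)=\sum_kf_k(\{c:(c,k)\in X\})$. Then (F1) holds. The rank function of a sum of polymatroids is the sum of their rank functions~\cite[Chapter~44]{Schrijver}. Hence $z$ is $\alpha$-feasible exactly when
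\[
q(\mathcal S)\le\alpha\sum_kf_k(\{c\in\mathcal S:z_c\ge k\})\quad\text{for all }\mathcal S\subseteq\CC.
\]
As each $f_k$ is monotone, this is equivalent to the condition in (F3). It can be tested by submodular function minimization~\cite{GLS}.
\end{proof}

For unsplittable flow, the upper bounds follow directly from the single-model algorithms of~\cite{Zhao}.

\begin{theorem}
\label{theo:ufupper}
2-UF-MM is 2-tractable. 2-UF-WS is 2-tractable if $\CC_1\cap\CC_2=\emptyset$, and 3-tractable in general.
\end{theorem}
\begin{proof}
Both 1-UF-MM and 1-UF-WS are solvable in polynomial time~\cite{Zhao}. Route each model optimally by itself and superpose the two routings. A joint optimum restricts to a feasible routing of each model, so the first two statements follow.

For the last statement, let model 1 be the larger one. Route model 1 optimally to $\CC_1$ and model 2 optimally to $\CC_2\setminus\CC_1$. Send model 2 to each client of $\CC_1\cap\CC_2$ along the path that carries model 1 to that client. Each of these three flows fits within $p$. The objective value is the sum of the two single-model optima, which is at most the joint optimum.
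\end{proof}

\subsection{NP-Hard Problem Variants}

We next show that a small amount of extra capacity does not suffice. This separates networks from the single machine of~\cite{HMW}.

\begin{theorem}
\label{theo:sfhard}
Unless P${}={}$NP, 1-SF-WS is not $\alpha$-tractable for any $\alpha<e/(e-1)$, and its packetized version is not $\alpha$-tractable for any $\alpha<2$. The same holds for 2-SF-WS.
\end{theorem}
\begin{proof}
Given a coverage instance, create a relay for each element of $\Omega$ and a unit-weight client for each subset. The model size is $q$. In snapshot 1, unit-capacity arcs lead from the server to each relay, and from each relay to the subsets containing it. In snapshot 2, an arc of capacity $q$ leads from the server to each client. The instance is feasible, and the objective equals $2n$ minus the number of clients that finish in snapshot 1.

If $r$ subsets partition $\Omega$, their clients can all finish in snapshot 1. Any routing at least as good as the optimum then finishes at least $r$ clients in that snapshot.

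Conversely, suppose that $r$ clients finish in snapshot 1 under capacities $\alpha p$. They receive $|\Omega|$ units through the relays in their union, and each relay passes at most $\alpha$ units. So they cover at least $|\Omega|/\alpha$ elements. If $\alpha<e/(e-1)$ and $\delta$ is small enough, this exceeds $(1-1/e+\delta)|\Omega|$. With packets and $\alpha<2$, each relay passes at most one unit, so they cover all of $\Omega$. In either case, counting the clients that finish in snapshot 1 decides the coverage problem.

For 2-SF-WS, add a second model with a single client that has its own link to the server.
\end{proof}

For unsplittable flow, a $2-\delta$ lower bound is known when a cost budget must also be met~\cite{EH}. The next reduction needs no costs and only two sizes.

\begin{theorem}
\label{theo:ufhard}
Unless P${}={}$NP, neither 2-UF-MM nor 2-UF-WS is $\alpha$-tractable for any $\alpha<2$, even with model sizes 2 and 1 and disjoint client sets.
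\end{theorem}
\begin{proof}
Take a label cover instance. A \emph{conflict} is a set of three pairs $(i_1,\ell_1)$, $(i_2,\ell_2)$, $(i_3,\ell_3)$ of left vertices and labels such that $i_1,i_2,i_3$ are distinct and have a common neighbor $j$ for which the three values $\pi_{i_hj}(\ell_h)$ are distinct. There are polynomially many conflicts.

Snapshot 1 is built as follows. Each left vertex $i$ is a client of the large model. For each label $\ell$, add a path $P_{i,\ell}$ from $s$ to $i$ with new internal nodes and arcs of capacity 2. For every conflict containing $(i,\ell)$, this path has a \emph{marked} arc. The marked arcs join internal nodes and are pairwise node-disjoint.

A \emph{thin connection} consists of two parallel two-arc paths with new middle nodes and unit capacities. For each conflict, add a hub with unit-capacity arcs to four new clients of the small model. For each of the three marked arcs of the conflict, add a thin connection from $s$ to its tail and another from its head to the hub. In snapshot 2, give every client a direct arc of capacity 2 from the server, so that the instance is feasible.

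Suppose that a labeling satisfies all edges. Send the large model to each $i$ along the path of its label. At most one pair of each conflict is used. Two of its marked arcs are therefore free, and each can carry two copies of the small model to the hub. All clients finish in snapshot 1 within capacities $p$.

Conversely, suppose that all clients finish in snapshot 1 within capacities $\alpha p$, where $\alpha<2$. The large model cannot cross a unit-capacity arc, so it reaches each $i$ along some $P_{i,\ell}$. This defines a labeling of the left vertices. A marked arc that carries the large model has room for at most one copy of the small one. Every path to a hub uses one of the three marked arcs of its conflict, and four copies must arrive. Hence no conflict has all three pairs chosen.

Each right vertex thus sees at most two distinct projected labels. Giving it the more frequent one satisfies at least half of all edges. So an algorithm with factor $\alpha$ would decide label cover, under MM as well as under WS with unit weights.
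\end{proof}

\section{Global Model Distribution: Multicast}
\label{sec:multicast}

For one model of size $q$, delete the arcs of capacity less than $q$ and perform a graph search from $s\S1$. The search tree reaches every client in the earliest snapshot in which any single path can bring it the model. We call it the \emph{earliest-arrival tree}.

\begin{theorem}
Mul-2-WS and mul-2-MM are 2-tractable. Unless P${}={}$NP, neither is $\alpha$-tractable for any $\alpha<2$.
\end{theorem}
\begin{proof}
The earliest-arrival trees of the two models together fit within $2p$, and no feasible routing completes any client sooner.

For the lower bound, we use the 3SAT graph of~\cite{Zhao} with all sizes and capacities changed to one. In snapshot 1, the server has an arc to each literal, and each literal has arcs to its variable and to the clauses containing it. Variables are clients of model 1 and clauses are clients of model 2. Direct arcs in snapshot 2 make the instance feasible.

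Given a satisfying assignment, send model 1 through the false literals and model 2 through the true ones. All clients then finish in snapshot 1. Conversely, with $\alpha<2$ each literal receives at most one model in snapshot 1. If all clients finish in that snapshot, then at most one literal of each variable receives model 2, and every clause contains such a literal. Making these literals true satisfies the formula.
\end{proof}

\section{Model Collection and Client Selection}
\label{sec:uploading}

Table~\ref{tab:up} summarizes the results for uploading. If a satellite trains two models, its updates may be selected separately, each with its own utility, or jointly. We allow both conventions.

\begin{table}[t]
\centering
\caption{Bounds on the threshold for the NP-hard variants of model collection.}
\label{tab:up}
\begin{tabular}{lcc}
\toprule
\textbf{Variant} & \textbf{Lower} & \textbf{Upper}\\
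\midrule
1-SF-CS, 2-SF-CS & $e/(e-1)$ & $2$\\
1-SF-CS, 2-SF-CS, packetized & $2$ & $2$\\
2-UF-NCS & $2$ & $2$\\
2-UF-CS, separate selection & $2$ & $2$\\
2-UF-CS, joint selection & $2$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tractable Problem Variants}

Theorem~\ref{theo:main} lets us drop the assumption that start times are fixed. A client that trains longer may produce a better update, but leaves less time to route it. Suppose that client $c$ has an update of size $q_c$ and yields utility $u_c(k)$ if it starts uploading in snapshot $k$, where $u_c$ is nonnegative and nondecreasing. The task is to choose the clients, their start times, and the routing. The setting of~\cite{Zhao} is the case in which $u_c(k)$ is zero before $\kappa_c$ and constant from then on.

\begin{theorem}
\label{theo:cs}
Joint optimization of client selection, start times, and splittable routing is 2-tractable for arbitrary update sizes, also with packets. In particular, 1-SF-CS and 2-SF-CS are 2-tractable.
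\end{theorem}
\begin{proof}
Reverse all arcs of the TVG and take $s\S K$ as the source. For each client, add a node $a_c$ with infinite-capacity arcs from $c\S1$ and from the source, and with no outgoing arc. Use the chain
\[
c\S K,\ c\S(K-1),\ \dots,\ c\S1,\ a_c .
\]
Give node $c\S k$ the cost $u_c(K)-u_c(k)$ and node $a_c$ the cost $u_c(K)$. These costs are nonnegative and nondecreasing along the chain.

Delivery to $c\S k$ is the reverse of an upload starting in snapshot $k$. Delivery to $a_c$ needs no link capacity and means that $c$ is not selected. The cost of a schedule is $\sum_cu_c(K)$ minus the utility collected. Apply Theorem~\ref{theo:main} with $\eps=1$, choose an integral flow, and discard uploads of zero utility. Two separately selected updates count as two clients, and two jointly selected updates count as one client of their total size.
\end{proof}

\begin{remark}
With fixed start times, the ellipsoid method is not needed. Use the two-node chains $c\S\kappa_c,a_c$. Scan the clients by nonincreasing $u_c/q_c$, accepting each if the selection stays 2-feasible. Apply Lemma~\ref{lem:exchange} after each step, with $o$ an optimal selection. It shows that, within every prefix of the scan, the accepted clients have at least the total size of the optimal ones. Summation by parts gives the same inequality for utility. This special case is a weighted network version of the bound in~\cite{CS}. $\Box$
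\end{remark}

The two phases can also be optimized together. Consider a whole round for one model on a single TVG, with multicast downloading and splittable uploading sharing the capacities. A client that receives the model in snapshot $k'$ and starts uploading in snapshot $k\ge k'$ yields utility $U_c(k-k')$, where $U_c$ is nonnegative and nondecreasing.

\begin{corollary}
Maximizing the total utility of a whole round is 3-tractable.
\end{corollary}
\begin{proof}
Download along the earliest-arrival tree, which fits within $p$. Discard the clients that it cannot reach, and let $r_c$ be the arrival snapshot of each remaining client. Put $u_c(k)=U_c(k-r_c)$ for $k\ge r_c$, and $u_c(k)=0$ otherwise. No feasible plan delivers the model to $c$ before $r_c$. Hence the uploads of an optimal plan are feasible for the problem of Theorem~\ref{theo:cs} and have at least the same utility there. That theorem matches this utility with a further $2p$ of capacity.
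\end{proof}

Both 1-UF-NCS and 1-UF-CS are solvable in polynomial time~\cite{Zhao}. The two constructions in the proof of Theorem~\ref{theo:ufupper}, applied to these algorithms, give the following.

\begin{corollary}
2-UF-NCS is 2-tractable. 2-UF-CS is 2-tractable with separate selection and 3-tractable with joint selection.
\end{corollary}

\subsection{NP-Hard Problem Variants}

\begin{theorem}
Unless P${}={}$NP, no variant in Table~\ref{tab:up} is $\alpha$-tractable for an $\alpha$ below the lower bound listed for it.
\end{theorem}
\begin{proof}
Keep only snapshot 1 of the constructions for Theorems~\ref{theo:sfhard} and~\ref{theo:ufhard}, reverse all arcs, and give every client utility one. For any capacity factor, a set of clients can upload in the reversed graph exactly when it can finish downloading in snapshot 1 of the original graph.

In the first construction, $r$ clients can therefore be selected under capacities $p$ if a partition exists. In the other case of the coverage problem, fewer than $r$ can be selected under $\alpha p$. This gives the bounds for 1-SF-CS, and adding a directly linked client of a second model gives those for 2-SF-CS. In the second construction, all clients can upload under $p$ if all edges can be satisfied, and they cannot under $\alpha p$ if at most a third can. This gives the bounds for 2-UF-NCS and 2-UF-CS.
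\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The NP-hardness of splittable FL routing from one server costs at most a factor of two in bandwidth. With doubled capacities, or equivalently with models of half the size, a polynomial-time algorithm matches the optimum for every TVG, every collection of model sizes, and all nondecreasing delay costs. The guarantee extends to client selection with flexible training times. For packetized traffic with a common server and disjoint client sets, factor 2 is necessary and sufficient for each of the ten hard variants of~\cite{Zhao}.

Several questions remain. For arbitrarily divisible flow, we have located the threshold only between $e/(e-1)$ and 2. For unsplittable flow with clients that couple two models, it lies between 2 and 3. The factor $2r$ for $r$ servers may not be best possible. Finally, the rounding step needs only maximum-flow computations, but the full algorithm relies on the ellipsoid method, and a combinatorial replacement would be preferable for onboard use.

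\begin{thebibliography}{99}

\bibitem{McMahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{Zhao}
Y.~Zhao, D.~Yuan, T.~Deng, S.~Cao, and Y.~Dong, ``Optimal routing for federated learning over dynamic satellite networks: Tractable or not?'' arXiv:2604.19399, 2026.

\bibitem{KP}
B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol.~47, no.~4, 2000.

\bibitem{PSTW}
C.~A. Phillips, C.~Stein, E.~Torng, and J.~Wein, ``Optimal time-critical scheduling via resource augmentation,'' \emph{Algorithmica}, vol.~32, 2002.

\bibitem{HSSW}
L.~A. Hall, A.~S. Schulz, D.~B. Shmoys, and J.~Wein, ``Scheduling to minimize average completion time: Off-line and on-line approximation algorithms,'' \emph{Math. Oper. Res.}, vol.~22, no.~3, 1997.

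\bibitem{BP}
N.~Bansal and K.~Pruhs, ``The geometry of scheduling,'' in \emph{Proc. FOCS}, 2010.

\bibitem{ARW}
A.~Armbruster, L.~Rohwedder, and A.~Wiese, ``A $(2+\eps)$-approximation algorithm for the general scheduling problem in quasipolynomial time,'' arXiv:2511.16536, 2025.

\bibitem{HMW}
W.~H\"ohn, J.~Mestre, and A.~Wiese, ``How unsplittable-flow-covering helps scheduling with job-dependent cost functions,'' arXiv:1403.1376, 2014.

\bibitem{BCK}
N.~Bansal, H.-L. Chan, R.~Khandekar, K.~Pruhs, C.~Stein, and B.~Schieber, ``Non-preemptive min-sum scheduling with resource augmentation,'' in \emph{Proc. FOCS}, 2007.

\bibitem{JLZ}
S.~J\"ager, A.~Lindermayr, and B.~Zondervan, ``Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling,'' arXiv:2610.32545, 2026.

\bibitem{Skutella}
M.~Skutella, ``Approximating the single source unsplittable min-cost flow problem,'' \emph{Math. Program.}, vol.~91, pp.~493--514, 2002.

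\bibitem{ANF}
A.~Chaturvedi, C.~Chekuri, M.~Liu, A.~W. Richa, M.~Rost, S.~Schmid, and J.~Weber, ``Improved throughput for all-or-nothing multicommodity flows with arbitrary demands,'' arXiv:2005.04533, 2020.

\bibitem{CS}
A.~Cevallos and A.~Stewart, ``A verifiably secure and proportional committee election rule,'' arXiv:2004.12990, 2020.

\bibitem{SF}
L.~S\'anchez-Fern\'andez, N.~Fern\'andez, J.~A. Fisteus, and M.~Brill, ``The maximin support method: An extension of the D'Hondt method to approval-based multiwinner elections,'' arXiv:1609.05370, 2016.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Feige}
U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, no.~4, 1998.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3, 1998.

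\bibitem{Raz}
R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, 1998.

\bibitem{Conway}
J.~H. Conway, \emph{On Numbers and Games}. Academic Press, 1976.

\bibitem{CFLP}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips, ``Strengthening integrality gaps for capacitated network design and covering problems,'' in \emph{Proc. SODA}, 2000.

\bibitem{Schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{EH}
T.~Erlebach and A.~Hall, ``NP-hardness of broadcast scheduling and inapproximability of single-source unsplittable min-cost flow,'' \emph{J. Scheduling}, vol.~7, 2004.

\end{thebibliography}

\end{document}
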